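# Relative error estimation for the single index model beyond the root-$n$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing relative error estimators of the index in a multiplicative single index model converge at rate $n^{-1/2}$. We construct an estimator that is asymptotically normal at the faster rate $n^{-(2s+1)/(2\alpha s+2)}$ when the link has smoothness $s\ge2$ and the error law has an endpoint of unknown order $\alpha\in[1,2)$. For $s=2$ and log-uniform errors, the rate is $n^{-5/6}$. The errors need no moments and may depend on the covariates, with no smoothness in that dependence, provided that their conditional tails are nearly proportional at the endpoint. The rate is minimax optimal, even for independent errors with a known law, and is unattainable without a proportionality condition. For regular errors the procedure returns any prescribed root-$n$ estimator.

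## 1. Introduction

For a positive response, the ratio of observation to prediction is often a more natural measure of fit than their difference. This leads to the least absolute relative error and least product relative error (LPRE) criteria [1, 2]. Wang, Chen and Wu [3] applied the latter to the model
$$Y_i=\exp\{g(X_i^\top\beta_0)\}\,\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with unknown link $g$, positive errors $\varepsilon_i$, and a unit vector $\beta_0\in\mathbb R^p$, $p\ge2$, with $\beta_{0r}>0$. Their main theorem states that $\sqrt n(\hat\beta-\beta_0)$ is asymptotically normal. It assumes two derivatives of $g$, a Lipschitz regression of $X$ on the index, and conditional moment restrictions on $\varepsilon$.

Later relative error methods [4, 5] have the same rate. So do the efficient single index estimators of [6, 7, 8], which optimize the limiting variance for regular error laws. However, relative errors may be bounded on one side, as for production frontiers or for the law $\log\varepsilon\sim U(-2,2)$ simulated in [3]. The Fisher information can then be infinite, and the theory of regular efficiency does not identify the best rate.

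Suppose that the error has mass of order $u^\alpha$ within distance $u$ of an endpoint, with $\alpha<2$. Parametric regression then admits the rate $n^{-1/\alpha}$ [9, 10]; see [11, 12] for adaptation to the error law in linear models. A univariate boundary of smoothness $s$ can be estimated at rate $n^{-s/(\alpha s+1)}$ [13, 14, 15]. The closest earlier result is that of Reiß and Selk [16], who obtain the optimal rate $n^{-(2s+1)/(2s+2)}$ for linear functionals of a univariate boundary when $\alpha=1$ and $s\le1$. We know of no published counterpart for an unknown index.

This paper shows that the optimal rate for $\beta_0$ is
$$\delta_n=n^{-(2s+1)/(2\alpha s+2)},\qquad s\ge2,\quad 1\le\alpha<2. \tag{1.2}$$
It is polynomially faster than $n^{-1/2}$ and polynomially slower than $n^{-1/\alpha}$. Our estimator attains it without logarithmic loss and without knowing $\alpha$, and it yields Wald confidence regions.

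As in [3], the errors need not be independent of the covariates. This is the main difficulty, because a change in error intensity near the boundary resembles a change in $\beta_0$. The intensity is an unknown function of $p$ variables, and we assume no smoothness of it or of $E(X\mid X^\top\beta_0)$.

Several ingredients are borrowed. The envelope fits follow [13–16], and the tail condition adapts the proportional tails of [17]. Differencing to remove a nuisance function appears in [18, 19]. The lower bound shifts a smooth prior, as in the van Trees inequality [20].

Section 2 gives the procedure and the theorems, Section 3 gives examples, and Section 4 concludes. The conditions and proofs are in the Appendix.

## 2. Methodologies

Let $(X_i,Y_i)$ be iid from (1.1), with $\|X_i\|\le1$. Write $y_i=\log Y_i$, $e_i=\log\varepsilon_i$ and $F(u\mid x)=P(e\le u\mid X=x)$.

Fix $s\ge2$ and $L>0$, and put $d=\lceil s\rceil-1$. Let $\mathcal G$ consist of the functions on $[-1,1]$ with
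$$\|g\|_s:=\sum_{j=1}^d\|g^{(j)}\|_\infty+\sup_{u\ne v}\frac{|g^{(d)}(u)-g^{(d)}(v)|}{|u-v|^{s-d}}\le L .$$
Additive constants are unrestricted. The smoothness assumed in [3] corresponds to $s=2$. Set
$$\mathcal B=\{\beta:\|\beta\|=1,\ \beta_r\ge0\},\qquad \mathcal M=\{x\mapsto g(x^\top\beta):g\in\mathcal G,\ \beta\in\mathcal B\}.$$
We parametrize $\beta$ by the vector $\beta^{(r)}$ of its coordinates other than the $r$th, and write $J_\beta=\partial\beta/\partial\beta^{(r)}$. The procedure takes $s$, $L$ and a compact trimming interval $\mathcal T\subset[-1,1]$ as inputs.

### 2.1. Two-stage estimation procedure

We describe the estimator for a lower endpoint. Split the sample into parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $N=\lfloor n/3\rfloor$.

The first stage produces pilot fits. Let $\tilde m(x)=\tilde g(x^\top\tilde\beta)$ solve
$$\min_{m\in\mathcal M}\ \prod_{i\in\mathcal I_1}\frac{Y_i}{\exp m(X_i)}\quad\text{subject to}\quad \frac{Y_i}{\exp m(X_i)}\ge1,\quad i\in\mathcal I_1. \tag{2.1}$$
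A solution exists because $\mathcal M$ is compact modulo constants. Define
$$\hat t=\min\big\{t>0:\ \#\{i\in\mathcal I_1:y_i-\tilde m(X_i)\le t\}\ge t^{-1/s}\big\}, \tag{2.2}$$
and put $\hat k=\lceil\hat t^{-1/s}\rceil$, $T=\hat t\,\hat k^{1/2}(\log n)^4$ and $\tilde Z_i=X_i^\top\tilde\beta$.

Divide $\mathcal T$ into $\hat k$ equal cells. On each cell, let $\hat g$ be a polynomial of degree at most $d$ that has the largest integral subject to $\hat g(\tilde Z_i)\le y_i$ for all $i\in\mathcal I_2$ in that cell.

The second stage uses $\mathcal I_3$. Put $R_i=y_i-\hat g(\tilde Z_i)$, and *retain* observation $i$ if $\tilde Z_i\in\mathcal T$ and $R_i\le T$. In each cell, sort the retained observations by $\tilde Z_i$ and pair the first with the second, the third with the fourth, and so on. For a pair $(i,j)$, listed in this order, let
$$\Delta_{ij}=\hat g'(\tilde Z_i)J_{\tilde\beta}^\top(X_i-X_j).$$
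With $\lambda(v)=1/(1+\exp v)$, solve
$$Q_n(\theta):=\sum_{(i,j)}\Delta_{ij}\Big\{\lambda\Big(\frac{R_i-\Delta_{ij}^\top\theta}{\hat t}\Big)-\lambda\Big(\frac{R_j}{\hat t}\Big)\Big\}=0. \tag{2.3}$$
The function $Q_n$ is the gradient of a convex function. Its root $\hat\theta$ defines $\hat\beta_-$ through $\hat\beta_-^{(r)}=\tilde\beta^{(r)}+\hat\theta$. If any step is undefined, set $\hat\beta_-=\tilde\beta$.

Let $\hat\lambda_i,\hat\lambda_j$ be the two values of $\lambda$ in (2.3) at $\hat\theta$. The covariance estimator is $\hat\Omega_-=\hat t^2\hat H^{-1}\hat\Sigma\hat H^{-1}$, where
$$\hat H=\sum_{(i,j)}\Delta_{ij}\Delta_{ij}^\top\hat\lambda_i(1-\hat\lambda_i),\qquad \hat\Sigma=\sum_{(i,j)}\Delta_{ij}\Delta_{ij}^\top(\hat\lambda_i-\hat\lambda_j)^2 .$$

**Remark.** The estimator is unchanged when $Y$ is rescaled. The two scales $\hat t\ll T$ have different purposes. Conditioning on $R_i\le T$ nearly cancels the unknown error intensity. The score $\lambda$ then concentrates on the roughly $\hat k$ observations within distance of order $\hat t$ of the boundary, and pairing removes the error in $\hat g$. This explains the accuracy $\hat t/\hat k^{1/2}$ proved below.

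**Algorithm.** Let $\check\beta$ be any estimator, for example that of [3] or an efficient one.

- Step 1: Compute $(\hat t_-,\hat\beta_-,\hat\Omega_-)$ as above, where $\hat t_-=\hat t$.
- Step 2: Replace every $Y_i$ by $1/Y_i$ to obtain $(\hat t_+,\hat\beta_+,\hat\Omega_+)$.
- Step 3: If $\min(\hat t_-,\hat t_+)>n^{-s/(2s+1)}/\log n$, set $\hat\beta=\check\beta$. Otherwise take $(\hat\beta,\hat\Omega)$ from the side with the smaller $\hat t_\pm$.

### 2.2. Main theorems

Let $1\le\alpha<2$ and $\rho\ge0$. The lower tail has *type* $(\alpha,\rho)$ if there are constants $a\in\mathbb R$ and $C_0\ge1$ such that, for all $x$ and $0\le u\le1$,
$$C_0^{-1}u^\alpha\le F(a+u\mid x)\le C_0u^\alpha, \tag{2.4}$$
$$|F(a+u\mid x)-\kappa(x)F_0(u)|\le C_0u^{\alpha+\rho}. \tag{2.5}$$
Here $\kappa$ is any measurable function with values in $[C_0^{-1},C_0]$. The function $F_0$ is locally absolutely continuous, vanishes on $(-\infty,0]$, and satisfies $0\le F_0'(u)\le C_0u^{\alpha-1}$ for almost all $u>0$. None of these quantities is known. For $\rho=0$, (2.5) adds nothing to (2.4).

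The lower tail is *soft* if $F(u+v\mid x)\le C_0\{F(u\mid x)+v^2\}$ for all $x$, $u$ and $v\ge0$. Upper tails are classified by applying these definitions to $-e$.

If the conditional Fisher information for location is at most $I<\infty$, both tails are soft. Indeed, the Cauchy–Schwarz inequality bounds the conditional density by $\{IF(u\mid x)\}^{1/2}$, so $F^{1/2}$ is Lipschitz in $u$.

Put
$$t_n=n^{-s/(\alpha s+1)},\qquad k_n=t_n^{-1/s}=nt_n^\alpha,$$
so that $\delta_n=t_nk_n^{-1/2}$. Conditions C1–C4 are listed in the Appendix.

**Theorem 2.1.** *Assume C1–C3, and let the lower tail have type $(\alpha,\rho)$.*

*(i) For every $\rho\ge0$, $\|\tilde\beta-\beta_0\|=O_p(t_n)$ and $\sup_{\mathcal T}|\hat g-g-a|=O_p(t_n\log n)$.*

*(ii) If $\rho>1/(2s-1)$, then*
$$\|\hat\beta_--\beta_0\|=O_p(\delta_n),\qquad \hat\Omega_-^{-1/2}\big(\hat\beta_-^{(r)}-\beta_0^{(r)}\big)\xrightarrow{\ \mathcal L\ }N(0,I_{p-1}),$$
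*and both $\delta_n^{-2}\hat\Omega_-$ and its inverse are $O_p(1)$.*

*These statements also hold along any sequence of models with the same law of $X$, the same $(\alpha,\rho,C_0)$, and parameters $(\beta_n,g_n)\in\mathcal B\times\mathcal G$ with $\|\beta_n-\beta_0\|+\|g_n-g\|_\infty\to0$.*

**Theorem 2.2.** *Assume C1–C3.*

*(i) If both tails are soft, then $P(\hat\beta=\check\beta)\to1$.*

*(ii) Suppose that each tail is either soft or of some type $(\alpha_\pm,\rho)$ with $\rho>1/(2s-1)$, and that they are not both soft. Then the conclusions of Theorem 2.1(ii) hold for $(\hat\beta,\hat\Omega)$, with $\alpha$ the smallest order present.*

Thus $\hat\beta$ keeps the limit law of $\check\beta$ in the first case and has a polynomially faster rate than $n^{-1/2}$ in the second. For the lower bounds, let
$$\mathcal N_n=\{(\beta,g_1)\in\mathcal B\times\mathcal G:\ \|\beta-\beta_0\|+\|g_1-g\|_\infty\le t_n\}.$$

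**Theorem 2.3.** *Assume C1–C3 and $\|g\|_s<L$, and let the density $f$ satisfy C4. In each of the following cases there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \sup P\big(\|\bar\beta-\beta\|\ge c\gamma_n\big)\ge\tfrac14,$$
*where the infimum is over all estimators.*

*(i) The supremum is over $\mathcal N_n$, the error $e$ is independent of $X$ with known density $f$, and $\gamma_n=\delta_n$.*

*(ii) Here $0\le\rho<1/(2s)$. The supremum is over $\mathcal N_n$ and over all conditional error laws whose lower tail has type $(\alpha,\rho)$, with a constant $C_0$ depending only on $f$, and $\gamma_n=\delta_nk_n^{(1-2s\rho)/12}$.*

The last assertion of Theorem 2.1 makes the upper bound uniform over $\mathcal N_n$ and over the error laws. Hence $\delta_n$ is the exact local minimax rate when $\rho>1/(2s-1)$. Part (ii) shows that (2.5) cannot be dropped.

## 3. Examples

The comparisons below are theoretical, and we report no simulations. Take $s=2$, so that Theorem 2.1(ii) requires $\rho>1/3$. Let $\sigma(x)$ be any measurable function bounded away from $0$ and $\infty$.

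| Law of $\log\varepsilon$ given $X=x$ | $\alpha$ | Bound for the pilot | Rate of $\hat\beta_-$ |
|---|---|---|---|
| $U(-2,2)$ | $1$ | $n^{-2/3}$ | $n^{-5/6}$ |
| Exponential with scale $\sigma(x)$ | $1$ | $n^{-2/3}$ | $n^{-5/6}$ |
| Semicircle | $3/2$ | $n^{-1/2}$ | $n^{-5/8}$ |
| Gamma with shape $7/4$ and scale $\sigma(x)$ | $7/4$ | $n^{-4/9}$ | $n^{-5/9}$ |

All four have $F_0(u)=u_+^\alpha$ and $\rho=1$. In the second, $\varepsilon$ is conditionally Pareto and may have infinite mean. The first is one of the three laws simulated in [3]. The other two simulated there have finite Fisher information and fall under Theorem 2.2(i).

For a dependent example within the error assumptions of [3], take the conditional density $\{1+b(x)P_4(u/2)\}/4$ on $[-2,2]$. Here $P_4$ is the fourth Legendre polynomial and $b$ is measurable with $|b|\le1/2$. This law is symmetric with constant variance, and $\hat\beta$ converges at rate $n^{-5/6}$.

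## 4. Conclusion

An endpoint of order $\alpha\in[1,2)$ changes the optimal rate for the index from $n^{-1/2}$ to (1.2), while normal inference remains available. An arbitrary covariate-dependent intensity at the endpoint does not affect this rate.

The procedure requires $s$ and $L$, and (2.1) is not convex in $\beta$. We have not optimized the limiting variance. We also leave open whether $\delta_n$ is attainable for $1/(2s)\le\rho\le1/(2s-1)$, and the exact rate for smaller $\rho$.

## Appendix

The theorems use the following conditions.

**C1.** $\|X\|\le1$ and $\beta_{0r}>0$. Uniformly over $\beta\in\mathcal B$ near $\beta_0$, the variable $X^\top\beta$ has a density that is bounded above everywhere and bounded away from zero on the nondegenerate interval $\mathcal T$.

**C2.** $g\in\mathcal G$.

**C3.** (i) If $(\beta_1,g_1)\in\mathcal B\times\mathcal G$ and $g_1(X^\top\beta_1)=g(X^\top\beta_0)$ almost surely, then $\beta_1=\beta_0$.

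(ii) The matrices
$$M(\beta)=E\big[1(X^\top\beta\in\mathcal T)\,g'(X^\top\beta)^2J_\beta^\top\operatorname{Var}(X\mid X^\top\beta)J_\beta\big]$$
are uniformly positive definite for $\beta\in\mathcal B$ near $\beta_0$.

**C4.** The density $f$ is positive and $C^1$ on $(a,b)$, where $-\infty<a<b\le\infty$, and vanishes elsewhere. With $w(u)=\min(u-a,b-u,1)$, it satisfies $f\le Cw^{\alpha-1}$ and $|f'|\le Cf/w$ on $(a,b)$. Also $f(a+u)\ge cu^{\alpha-1}$ for small $u>0$.

C3 is an identification condition. It holds if $X$ has a density bounded below on some ball on which $x^\top\beta_0\in\mathcal T$ and $g'(x^\top\beta_0)\ne0$. C4 is used only for the lower bounds. It covers the laws in the table when $\sigma$ is constant.

Below, $c$ and $C$ are positive constants independent of $n$, and "whp" means with probability tending to one. Write $Z=X^\top\beta_0$ and $m_0(x)=g(x^\top\beta_0)$. Every function in $\mathcal G$ has a derivative that is bounded by $L$ and $L$-Lipschitz. When there is a lower endpoint, we subtract it from all $y_i$ and assume $a=0$.

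The upper bounds are proved along a sequence of models as in Theorem 2.1, with the index $n$ suppressed. Uniform convergence in $\mathcal G$ implies uniform convergence of first derivatives, so C3(ii) holds along the sequence with a common constant.

**Lemma A.1.** *Let $(X_i,U_i)$, $i\le N$, be iid with $U_i$ real, and let $P_N$ be their empirical law. Fix $\alpha\in[1,2]$ and put $t=t_n$. Whp, for all $m\in\mathcal M$,*
$$P_N\{U\le m(X)\}\le2P\{U\le m(X)+2t\}+Ct^\alpha,$$
*and the same holds with $P$ and $P_N$ exchanged.*

*Proof.* A bounded Hölder ball of order $s$ on an interval has a sup-norm $t$-net of log-cardinality $O(t^{-1/s})$ [21, Theorem 2.7.1]. Combining it with a net of $\mathcal B$ gives at most $\exp(Ck_n)$ functions $m_j$ such that every $m\in\mathcal M$ is within $t$ of $m_j+u$ for some $j$ and some $u\in\mathbb R$.

Let $G_N$ be the uniform empirical distribution function and let $x\ge1$. Bernstein's inequality at the points $i/N$, together with monotonicity, gives
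$$|G_N(v)-v|\le v/2+4x/N\qquad\text{for all }v\in[0,1],$$
except with probability $2N\exp(-x)$. By the quantile transformation, the corresponding bound holds for the distribution function of each $U-m_j(X)$. Take $x$ to be a large multiple of $k_n$ and use a union bound over $j$. Since $k_n/N\le Ct^\alpha$, the result follows by sandwiching $m$ between $m_j+u\pm t$. ∎

**Lemma A.2.** *If the lower tail is soft, then $\hat t\ge cn^{-s/(2s+1)}$ whp. If (2.4) holds, then whp $ct_n\le\hat t\le Ct_n$ and $\|\tilde\beta-\beta_0\|\le Ct_n$.*

*Proof.* Put $\alpha=2$ in the soft case, and write $t=t_n$. In this proof, $P$ and $E$ integrate over a fresh observation with $\tilde m$ held fixed, and the bounds hold whp. Condition (2.4) gives $F(u\mid x)\asymp\min(u_+,1)^\alpha$. So in both cases
$$F(u+v\mid x)\le C\{F(u\mid x)+v^\alpha\},\qquad v\ge0. \tag{A.1}$$

Feasibility in (2.1) gives $P_N(y\le\tilde m-t)=0$. By Lemma A.1,
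$$P(y\le\tilde m-3t)\le Ct^\alpha. \tag{A.2}$$
Then (A.1) gives $P(y\le\tilde m+3t)\le Ct^\alpha$, and Lemma A.1 gives $NP_N(y\le\tilde m+t)\le Ck_n$. If $\hat t\le t$, it follows that $\hat t^{-1/s}\le Ck_n$. Hence $\hat t\ge ct$.

Now assume (2.4), and put $\tilde D=\tilde m-m_0$. Since $m_0$ is feasible, $P_N\tilde D\ge0$. By (A.2),
$$E\min\{(\tilde D-3t)_+,1\}^\alpha\le Ct^\alpha .$$
The oscillation of $\tilde D$ is at most $4L$, so these two facts force $|\tilde D|\le4L+2$ for large $n$. Jensen's inequality then gives $E\tilde D_+\le Ct$.

Apply Lemma A.1 with $U=\pm m_0(X)$ and $m=\pm\tilde m-u$, and integrate over $0\le u\le4L+2$. Since $t^\alpha\le t$,
$$P_N\tilde D_+\le2E\tilde D_++Ct,\qquad E\tilde D_-\le2P_N\tilde D_-+Ct .$$
As $P_N\tilde D_-\le P_N\tilde D_+$, we obtain
$$E|\tilde D|\le C_1t. \tag{A.3}$$

In particular, $P(\tilde D\ge-2C_1t)\ge1/2$. For a large fixed $B$, Lemma A.1 and (2.4) give
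$$NP_N(y\le\tilde m+Bt)\ge\{c(B-2-2C_1)^\alpha-C\}k_n\ge k_n .$$
Thus $\hat t\le Bt$.

It remains to treat $\tilde\beta$. Take any sequence of fits satisfying (A.3). By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\tilde\beta\to\beta_1$ and $\tilde g\to g_1$ in $C^1$. By C3(i), $\beta_1$ is the limiting true index. By C1, $g_1$ equals the limiting true link on $\mathcal T$. Therefore
$$\theta_0:=\beta_0^{(r)}-\tilde\beta^{(r)}\to0,\qquad \sup_{\mathcal T}|\tilde g'-g'|\to0 .$$
Taylor expansion gives
$$\tilde D=\tilde g(Z)-g(Z)-\tilde g'(Z)X^\top J_{\beta_0}\theta_0+O(\|\theta_0\|^2).$$
Multiply by the bounded vector $1(Z\in\mathcal T)g'(Z)J_{\beta_0}^\top\{X-E(X\mid Z)\}$ and take expectations. This yields $\|\{M(\beta_0)+o(1)\}\theta_0\|\le CE|\tilde D|$, so $\|\theta_0\|\le Ct$. ∎

From here through the proof of Theorem 2.1, we condition on $\mathcal I_1$ and assume the bounds of Lemma A.2. Write $t=\hat t$, $k=\hat k$ and $\ell=\log n$, and let $h$ be the cell length. Then
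$$h\asymp1/k,\qquad h^s\asymp t,\qquad nt^\alpha\asymp k,\qquad \|\theta_0\|\le Ct .$$

**Lemma A.3.** *Under (2.4), there is a random function $\Xi\ge1$, constant on cells, with $\int_{\mathcal T}\Xi^2=O_p(1)$, such that whp*
$$\sup_{\mathcal T}\Xi\le C\ell,\qquad |\hat g-g|+h|\hat g'-g'|\le Ct\,\Xi\quad\text{on every cell}.$$

*Proof.* Divide each cell into $q$ equal subcells, where the constant $q$ is chosen below. On a cell, let $\Xi-1$ be the maximum over its subcells of $\min e_i/t$, the minimum being over $i\in\mathcal I_2$ with $\tilde Z_i$ in the subcell. By C1 and (2.4),
$$P(\Xi>1+x)\le q\exp\{-cnh(xt)^\alpha\}\le q\exp(-cx),\qquad 1\le x\le1/t .$$
Hence $\sup\Xi\le C\ell$ whp, and $E\min(\Xi,C\ell)^2\le C$ on each cell. This proves the claims about $\Xi$.

Fix a cell and let $g_0$ be the degree $d$ Taylor polynomial of $g$ at its centre. On the cell,
$$|g-g_0|+h|g'-g_0'|\le Ct,\qquad |y_i-g_0(\tilde Z_i)-e_i|\le C_2t .$$
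So $g_0-C_2t$ is feasible. Write any feasible polynomial with at least the same integral as $g_0-C_2t+v$. Then $\int v\ge0$, and $v\le Ct\Xi$ at some point of every subcell.

Equivalence of norms on polynomials of degree $d$ gives $h\|v'\|_\infty\le C_d\|v\|_\infty$ and
$$\|v\|_\infty\le \frac{C_d}h\int|v|\le2C_d\max v\le2C_d\Big(Ct\Xi+\frac{C_d}q\|v\|_\infty\Big).$$
Taking $q\ge4C_d^2$ yields $\|v\|_\infty+h\|v'\|_\infty\le Ct\Xi$. This proves both the existence of $\hat g$ and the stated bound. ∎

We now also condition on $\mathcal I_2$ and assume the bounds of Lemma A.3, with $\int_{\mathcal T}\Xi^2\le C$. The excluded event has arbitrarily small limiting probability when $C$ is large, so this loses no generality.

Put $D_i=\hat g(\tilde Z_i)-g(Z_i)$, so that $R_i=e_i-D_i$. For a pair $(i,j)$, set
$$D_i^*=D_i+\Delta_{ij}^\top\theta_0,\qquad V_i=(e_i-D_i^*)/t,\qquad V_j=(e_j-D_j)/t .$$
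The $\Delta_{ij}$ are uniformly bounded, and $|D_i|+|D_i^*|+|D_j|\le Ct\Xi\le Ct\ell=o(T)$.

Let $\mathcal F$ be generated by the first two parts, the covariates in $\mathcal I_3$, and the retention indicators. Write $\dot\lambda=\lambda(1-\lambda)=-\lambda'$, and define
$$S=Q_n(\theta_0)=\sum_{(i,j)}\Delta_{ij}\{\lambda(V_i)-\lambda(V_j)\},$$
$$\Sigma=\operatorname{Var}(S\mid\mathcal F),\qquad H=\sum_{(i,j)}\Delta_{ij}\Delta_{ij}^\top E\{\dot\lambda(V_i)\mid\mathcal F\}.$$

**Lemma A.4.** *Under the assumptions of Theorem 2.1(ii):*

*(a) The quantities $E\{\lambda(V_i)+\lambda(V_j)\mid\mathcal F\}$ are uniformly $o(1)$, and their sum over pairs is $O_p(k)$.*

*(b) $E(S\mid\mathcal F)=o_p(k^{1/2})$.*

*(c) Whp, $H\succeq ckI$ and $\Sigma\succeq ckI$.*

*Proof.* Put $\omega=(t/T)^\alpha$. Then $\omega\le t/T=k^{-1/2}\ell^{-4}$ and $\omega nT^\alpha\asymp k$.

Given $X_i$ with $\tilde Z_i\in\mathcal T$, the retention probability is $F(T+D_i\mid X_i)\asymp T^\alpha$. Given $\mathcal F$, the retained errors are independent, with distribution functions
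$$F_i(u)=\min\Big\{1,\frac{F(u\mid X_i)}{F(T+D_i\mid X_i)}\Big\}\le C(u_+/T)^\alpha .$$
For $\mathcal F$-measurable $v$, Fubini's theorem gives
$$E\{\lambda((e_i-v)/t)\mid\mathcal F\}=\int\dot\lambda(\eta)F_i(v+t\eta)\,d\eta. \tag{A.4}$$

(a) By (A.4), each quantity is at most $C\omega\Xi^2\le C\omega\ell^2=o(1)$. The sum of $\Xi(\tilde Z_i)^2$ over retained observations has expectation $O(nT^\alpha)$. This proves (a).

(b) By (2.5) and the bound on $F_0'$,
$$F(T+D_i\mid X_i)=\kappa(X_i)F_0(T)+O(T^{\alpha+\rho}+T^{\alpha-1}t\ell).$$
In particular, $F_0(T)\asymp T^\alpha$. The factor $\kappa(X_i)$ therefore cancels in $F_i$: uniformly for $u\le T/2$,
$$F_i(u)=\frac{F_0(u)}{F_0(T)}+O\big\{(u_+/T)^\alpha(T^\rho+t\ell/T)\big\}.$$
Insert this in (A.4) with $|v|\le Ct\ell$. The range $|\eta|>T/(4t)$ contributes less than any negative power of $n$, since $\dot\lambda$ decays exponentially. Thus
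$$E\{\lambda((e_i-v)/t)\mid\mathcal F\}=\Phi(v)+O\{\omega\ell^2(T^\rho+t\ell/T)\}, \tag{A.5}$$
where
$$\Phi(v)=\frac1{F_0(T)}\int\dot\lambda(\eta)F_0(v+t\eta)\,d\eta .$$
This function does not depend on $i$, and $|\Phi'(v)|\le C\omega\ell/t$ for $|v|\le Ct\ell$.

Next, Taylor expansion gives
$$D_i=(\hat g-g)(\tilde Z_i)-g'(\tilde Z_i)X_i^\top J_{\tilde\beta}\theta_0+O(t^2).$$
On a cell, $|\hat g'-g'|\le Ct\ell/h\le Ch\ell$, and $g'$ varies by at most $Lh$. The definition of $\Delta_{ij}$ therefore yields
$$|D_i^*-D_j|\le Ct\ell\{|\tilde Z_i-\tilde Z_j|/h+h\}. \tag{A.6}$$
The gaps $|\tilde Z_i-\tilde Z_j|$ sum to at most $2$, and there are $O_p(nT^\alpha)$ pairs. Combining (A.5) and (A.6),
$$\|E(S\mid\mathcal F)\|=O_p\big\{k\ell^2(T^\rho+t\ell/T+h+\omega)\big\}.$$
Each of $t\ell/T$, $h$ and $\omega$ is $o(k^{-1/2}\ell^{-2})$. So is $T^\rho$, because $T\asymp k^{-(s-1/2)}\ell^4$ and $\rho(s-1/2)>1/2$. This proves (b).

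(c) We first show that, for a large fixed $B$, whp
$$\sum_{(i,j):\,\Xi\le B}\Delta_{ij}\Delta_{ij}^\top\succeq cnT^\alpha I. \tag{A.7}$$
Condition on the retention indicators and the $\tilde Z_i$, but not on the full covariates. The pairs are then fixed, and the retained $X_i$ are independent. The law of each has density at least $c$ with respect to the law of $X$ given $X^\top\tilde\beta=\tilde Z_i$, because all retention probabilities are comparable. Its covariance is therefore at least $c$ times the covariance of that law.

Let $G(z)=g'(z)^2J_{\tilde\beta}^\top\operatorname{Var}(X\mid X^\top\tilde\beta=z)J_{\tilde\beta}$. It follows that the conditional mean of $\Delta_{ij}\Delta_{ij}^\top$ is at least
$$c\{G(\tilde Z_i)+G(\tilde Z_j)\}-o(1)I .$$
At most $k=o(nT^\alpha)$ retained observations are unpaired. The sum of $G(\tilde Z_i)1\{\Xi(\tilde Z_i)\le B\}$ over all retained observations has mean at least
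$$cnT^\alpha\{M(\tilde\beta)-CB^{-2}I\}.$$
By Chebyshev's inequality, this sum is within $O_p\{(nT^\alpha)^{1/2}\}$ of its mean, and the sum in (A.7) is within the same order of its conditional mean. Now C3(ii) gives (A.7).

On a cell with $\Xi\le B$, the event $e_i\le t$ has probability at least $c\omega$ given $\mathcal F$, and it implies $|V_i|\le CB$. Hence $\dot\lambda(V_i)$ and $\lambda(V_i)^2$ have conditional means at least $c_B\omega$, while the squared conditional mean of $\lambda(V_i)$ is $O(\omega^2)$. Together with (A.7) and conditional independence, this proves (c). ∎

**Proof of Theorem 2.1.** Part (i) follows from Lemmas A.2 and A.3.

For (ii), Lemma A.4(a) and (c) show that $H/k$, $\Sigma/k$ and their inverses are $O_p(1)$. Given $\mathcal F$, the terms of $S$ are independent and uniformly bounded. The Lindeberg theorem and Lemma A.4(b) therefore show that the conditional law of $\Sigma^{-1/2}S$ converges in probability to $N(0,I)$. In particular, $S=O_p(k^{1/2})$.

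The derivative of $u\mapsto Q_n(\theta_0+tu)$ is
$$H_n(u)=\sum_{(i,j)}\Delta_{ij}\Delta_{ij}^\top\dot\lambda(V_i-\Delta_{ij}^\top u).$$
Lemma A.4(a) and Chebyshev's inequality give $H_n(0)=H+O_p(k^{1/2})$. The functions $\log\lambda$ and $\log\dot\lambda$ are 1-Lipschitz, so
$$\exp(-C\|u\|)H_n(0)\preceq H_n(u)\preceq \exp(C\|u\|)H_n(0). \tag{A.8}$$
Whp, then, $u^\top Q_n(\theta_0+tu)\ge ck-\|S\|>0$ for all unit vectors $u$. The strictly convex potential of $Q_n$ thus has a unique minimizer $\hat\theta=\theta_0+t\hat u$, and $\|\hat u\|<1$. From
$$0=S+\int_0^1H_n(v\hat u)\,dv\;\hat u$$
and (A.8), we first obtain $\hat u=O_p(k^{-1/2})$, and then
$$\hat\beta_-^{(r)}-\beta_0^{(r)}=t\hat u=-tH^{-1}S+o_p(\delta_n). \tag{A.9}$$

Also $\hat H=H_n(\hat u)=H+o_p(k)$. Since $|\hat\lambda_i-\lambda(V_i)|\le C\|\hat u\|\lambda(V_i)$,
$$\hat\Sigma=\sum_{(i,j)}\Delta_{ij}\Delta_{ij}^\top\{\lambda(V_i)-\lambda(V_j)\}^2+o_p(k).$$
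By Lemma A.4(a), this sum has conditional mean $\Sigma+o_p(k)$, and its entries have conditional variance $O_p(k)$. Hence
$$\hat\Omega_-=\Omega+o_p(\delta_n^2),\qquad \Omega=t^2H^{-1}\Sigma H^{-1}.$$
The matrix $t\Omega^{-1/2}H^{-1}\Sigma^{1/2}$ is orthogonal and $\mathcal F$-measurable, so (A.9) gives all the assertions. ∎

**Proof of Theorem 2.2.** Apply Lemma A.2 to $Y$ and to $1/Y$. If both tails are soft, Step 3 returns $\check\beta$ whp. Otherwise it selects whp a side of smallest order, because $n^{-s/(\alpha s+1)}$ changes by a power of $n$ when $\alpha$ changes. The selection depends only on $\mathcal I_1$, and the normal limit above holds conditionally on $\mathcal I_1$. This also covers the case of equal orders. ∎

We turn to the lower bounds. From now on $t=t_n$, $k=k_n$ and $h=1/k$, so that $t=h^s$ and $nht^\alpha=1$. Let $d_H$ be the $L^2$ distance between square roots of densities. Its square is jointly convex, is subadditive over products, and does not increase under Markov kernels. If $\sqrt q$ is absolutely continuous, then
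$$d_H^2\{q,q(\cdot-v)\}\le v^2\int\{(\sqrt q)'\}^2. \tag{A.10}$$

**Lemma A.5.** *Under C4, a variable $e$ with density $f$ can be coupled with a label $\sigma\in\{2^{-j}:j\ge0\}$ such that:*

*(a) $\sigma/2\le w(e)\le2\sigma$, and $P(\sigma\le x)\le Cx^\alpha$ for all $x>0$;*

*(b) the conditional density $f_\sigma$ of $e$ satisfies $d_H^2\{f_\sigma,f_\sigma(\cdot-v)\}\le Cv^2/\sigma^2$ for all $v$.*

*Proof.* Put $\chi_j(u)=\cos[\frac\pi2\{\log_2w(u)+j\}]$ when $|\log_2w(u)+j|\le1$, and $\chi_j(u)=0$ otherwise. Then $\sum_{j\ge0}\chi_j^2=1$ on $(a,b)$. Define $P(\sigma=2^{-j}\mid e)=\chi_j(e)^2$. Part (a) follows from $f\le Cw^{\alpha-1}$.

The function $\chi_j\sqrt f$ is locally absolutely continuous on $\mathbb R$, and its derivative is bounded by $C2^j\sqrt f$ on the support of $\chi_j$. For large $j$, that support consists of one or two intervals, on each of which $f$ varies by a bounded factor. Hence
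$$\int\{(\chi_j\sqrt f)'\}^2\le C4^j\int\chi_j^2f .$$
Enlarging $C$ covers the finitely many remaining labels of positive probability. Now use (A.10). ∎

Take iid copies $(e_i,\sigma_i)$ independent of the $X_i$. For the two cases of Theorem 2.3, set
$$\text{(i)}\ \ \phi=1,\ \tau=\infty;\qquad\qquad\text{(ii)}\ \ \phi=k^{-(1-2s\rho)/3},\ \tau=\phi t .$$
Call observation $i$ *active* if $\sigma_i\le\tau$. Put $A_i=(t/\sigma_i)^2$, and $\zeta_{i\nu}=Z_i/h-\nu$ for integers $\nu$.

The $A_i$ have infinite mean. The next lemma shows that a local linear perturbation of the link can cancel the largest of them at finite expected cost.

**Lemma A.6.** *Let $u_i$ be random variables with $|u_i|\le L$ and with $u_i=0$ for inactive $i$. Define*
$$\Theta_\nu=\min_{v\in\mathbb R^2}\Big\{\|v\|^2+\sum_{i:\,|\zeta_{i\nu}|<1}A_i(u_i-v_0-v_1\zeta_{i\nu})^2\Big\}.$$
*Then $E\Theta_\nu\le C\phi^{1/2}$, uniformly in $\nu$.*

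*Proof.* Drop $\nu$ and consider only observations in the window $|\zeta_i|<1$. Each $\zeta_i$ has density at most $Ch$ and is independent of $A_i$. We have $P(A_i>x)\le Ct^\alpha x^{-\alpha/2}$ for $x>0$. Since $\alpha\ge1$, for $x\ge1$,
$$P(A_i>x)\le Ct^\alpha x^{-1/2},\qquad P(A_i>x,\ i\text{ active})\le Ct^\alpha\min(\phi,x^{-1/2}). \tag{A.11}$$

Call $i$ *heavy* if $A_i>1$. Let $W_1$ be one plus the sum of the non-heavy $A_i$. Let $W_2$ be the sum of the heavy $A_i$ other than the two largest, and put $W=W_1+W_2$.

If there is at most one heavy point, a constant fit gives $\Theta\le CW$. Otherwise, let $i,j$ be the two heaviest, with $A_i\ge A_j$. The constant $u_i$ gives $\Theta\le C(W+A_j)$. The line through both points gives $\Theta\le CW|\zeta_i-\zeta_j|^{-2}$. Since $\min(x,x')\le x^{3/4}x'^{1/4}$,
$$\Theta\le CW+CA_j^{3/4}W^{1/4}|\zeta_i-\zeta_j|^{-1/2}. \tag{A.12}$$
Let $\mathcal E$ be the event that the window contains an active point. Off $\mathcal E$ we have $\Theta=0$. On $\mathcal E$ the point with the largest $A_i$ is active.

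First, $EW_1\le1+Cnht^\alpha\int_0^1x^{-\alpha/2}dx\le C$. It follows that $E(W_11_{\mathcal E})\le C\phi$. This is immediate in case (i). In case (ii), sum over the choice of an active point, which is heavy and is independent of the other observations.

Second, on $\mathcal E$, the quantity $W_2$ is at most the sum of $\min(A_i,A_j,A_l)$ over ordered triples of distinct heavy points with $i$ active. By (A.11),
$$E(W_21_{\mathcal E})\le C\phi+C\int_1^\infty x^{-1}\min(\phi,x^{-1/2})\,dx\le C\phi^{1/2}.$$

Third, bound the last term of (A.12) by a sum over ordered pairs of heavy points with $i$ active. In each term, replace $A_j$ by $\min(A_i,A_j)$, and replace $W$ by $W_{ij}$, defined as one plus the sum of all other $A_l$ in the window. The variable $W_{ij}$ is independent of observations $i$ and $j$. Subadditivity of $x^{1/4}$ and (A.11) give
$$EW_{ij}^{1/4}\le EW_1+C+C\int_1^\infty x^{-5/4}dx\le C .$$
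Also $|\zeta-\zeta'|^{-1/2}$ is integrable on $(-1,1)^2$. The expected sum is therefore at most
$$C(nht^\alpha)^2\Big\{\phi+\int_1^\infty x^{-3/4}\min(\phi,x^{-1/2})\,dx\Big\}\le C\phi^{1/2}.\qquad∎$$

**Proof of Theorem 2.3.** Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_\nu\chi(\cdot-\nu)=1$. Summing over the $O(k)$ integers with $|\nu|\le k+1$, define
$$g_\xi(z)=g(z)+c_2t\sum_\nu\chi(z/h-\nu)\{\xi_{\nu0}+\xi_{\nu1}(z/h-\nu)\}.$$
Give the coordinates of $\xi$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. For a small fixed $c_2$, all these links lie in $\mathcal G$ and within $t/2$ of $g$.

Put $\delta=c_1\delta_n\phi^{-1/4}=c_1\gamma_n$, with $c_1$ small, and note that $\delta=o(t)$. Choose $\beta_1\in\mathcal B$ with $\|\beta_1-\beta_0\|=\delta$, and write $Z_i'=X_i^\top\beta_1$. We compare two mixtures over $\xi$.

- Under $\mathbb P_0$, the parameters are $(\beta_0,g_\xi)$ and the errors are $e_i$.
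- Under $\mathbb P_1$, the parameters are $(\beta_1,g_\xi)$ and the errors are $e_i^*=e_i-\{g(Z_i')-g(Z_i)\}1(\sigma_i>\tau)$.

In case (i), $e_i^*=e_i$. In case (ii) we must check the tail type of $e^*$. Since $\rho<1/4$,
$$\delta/\tau^{1+\rho}=c_1\phi^{1/4-\rho}\le c_1 .$$
An error is moved only if it exceeds $\tau/2$, and it moves by at most $L\delta\le\tau/4$. So the conditional distribution function of $e^*$ agrees with that of $e$ on $(-\infty,\tau/4]$. At $u>\tau/4$, they differ by at most
$$P(|e-u|\le L\delta)\le C\delta u^{\alpha-1}\le Cc_1u^{\alpha+\rho}.$$
For small $c_1$, (2.4) and (2.5) thus hold with $\kappa=1$, with $F_0$ the distribution function of $f$, and with $C_0$ depending only on $f$.

Now reveal the labels and condition on $(X_i,\sigma_i)_{i\le n}$, whose law is the same under both mixtures. Given $\xi$, the $y_i$ are independent shifts of $f_{\sigma_i}$. The shifts under $\mathbb P_0$ and $\mathbb P_1$ are respectively
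$$\mu_i^0(\xi)=g_\xi(Z_i),\qquad \mu_i^1(\xi)=g_\xi(Z_i)+\delta u_i+O(\delta t/h),$$
uniformly over the support of the prior. Here $u_i=\delta^{-1}\{g(Z_i')-g(Z_i)\}1(\sigma_i\le\tau)$ satisfies the assumptions of Lemma A.6.

Let $v_\nu$ attain $\Theta_\nu$, and put $\xi_\nu^*=\delta v_\nu/(c_2t)$. Then
$$\mu_i^1(\xi)-\mu_i^0(\xi+\xi^*)=\delta\sum_\nu\chi(\zeta_{i\nu})(u_i-v_{\nu0}-v_{\nu1}\zeta_{i\nu})+O(\delta t/h).$$
Consider the auxiliary conditional mixture with shifts $\mu^0(\xi+\xi^*)$. By (A.10) applied to the prior, its squared distance from the conditional law under $\mathbb P_0$ is at most $C\|\xi^*\|^2$. By convexity and Lemma A.5(b), its squared distance from the conditional law under $\mathbb P_1$ is at most
$$C\sup_\xi\sum_i\sigma_i^{-2}\{\mu_i^1(\xi)-\mu_i^0(\xi+\xi^*)\}^2 .$$
Apply the triangle inequality, and Jensen's inequality with weights $\chi(\zeta_{i\nu})$. The two conditional laws then satisfy
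$$d_H^2\le C(\delta/t)^2\sum_\nu\Theta_\nu+C(\delta t/h)^2\sum_i\sigma_i^{-2}. \tag{A.13}$$

By Lemma A.6, the first term has expectation at most $C(\delta/t)^2k\phi^{1/2}=Cc_1^2$.

For the second term, Lemma A.5(a) gives $P(\min_i\sigma_i\le x)\le Cnx^\alpha$ and $E\{\sigma^{-2}1(\sigma>x)\}\le Cx^{\alpha-2}$. Hence
$$\sum_i\sigma_i^{-2}=O_p(n^{2/\alpha})=O_p(k^{2/\alpha}t^{-2}).$$
The second term is therefore $O_p(\delta^2k^{2+2/\alpha})$. This is $o_p(1)$, because $k^{2+2/\alpha}\le k^4\le t^{-2}$ and $\delta=o(t)$.

Total variation is at most $\min(1,d_H)$. Averaging (A.13) over the covariates and labels gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Cc_1+o(1)\le\tfrac12$$
for small $c_1$ and large $n$. The events $\|\bar\beta-\beta_0\|<\delta/2$ and $\|\bar\beta-\beta_1\|<\delta/2$ are disjoint. So under one of the two mixtures, $\bar\beta$ has error at least $\delta/2$ with probability at least $1/4$. The supremum in the theorem is at least this mixture probability. ∎
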